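\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\bar x}
\newcommand{\oz}{\bar z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\para}{par}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ker}{Ker}
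\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}

\title{\bf Newton methods with effective subspaces:\\
quadratic convergence without an identification radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-0.5in}
\begin{abstract}
We study Newton methods with effective subspaces for minimizing the sum of a smooth convex function and a polyhedral regularizer on $\R^n$. Their known quadratic rate holds near a tilt-stable minimizer, in a neighborhood that can be arbitrarily small when the problem is nearly degenerate. We prove that, with a simple safeguard, the quadratic estimate holds from any starting point at all but an explicit number of iterations. The bounds do not involve the distance to degeneracy. A face-reducing form of the Newton step replaces tilt stability by quadratic growth. For weighted $\ell_1$ norms and condition number $\kappa$, there are $O(n\kappa\log 2\kappa)$ exceptional iterations, which is sharp for the original step up to the logarithm. Polynomial bounds also hold for all bisubmodular regularizers and all regularizers with integer data. With a sufficiently accurate first-order phase, at most $4n+4$ iterations are exceptional, for every polyhedral regularizer.
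\end{abstract}

\noindent{\bf Mathematics Subject Classification (2020).} 49J52, 49M15, 65K10, 90C25, 90C60

\smallskip
\noindent{\bf Keywords:} Nonsmooth Newton methods, Polyhedral regularization, Effective subspaces, Quadratic growth, Iteration complexity

\section{Introduction}

This paper asks how soon Newton-type methods become fast on the composite problem
\begin{equation}\label{P}
\min_{x\in\R^n}\quad \varphi(x):=f(x)+g(x),
\end{equation}
where $f:\R^n\to\R$ is convex and twice continuously differentiable and $g:\R^n\to\R\cup\{+\infty\}$ is proper, convex and {\em polyhedral}. Least squares and logistic regression are of this form when penalized by the $\ell_1$, $\ell_\infty$ or sorted $\ell_1$ norm, by total variation, or by the fused or clustered Lasso penalty.

Second-order methods for \eqref{P} can be sorted by their subproblems. Proximal Newton methods converge rapidly under weak error bounds \cite{YZS,LW}, but each of their steps is another problem of the form \eqref{P}. Semismooth \cite{QS}, semismooth$^*$ \cite{GO}, coderivative-based \cite{MS} and manifold \cite{BIM} Newton methods solve linear systems instead. Local results are also available for nonisolated solutions, for instance under an error bound and strict complementarity \cite{HTPW} or under piecewise error bounds \cite{FHIS}.

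Our starting point is the method of Nghia, Vo and Vu \cite{NVV}. Given $(y,z)\in\gph\partial g$, it minimizes
\begin{equation}\label{Q}
Q(x):=\la\nabla f(y)+z,x-y\ra+\tfrac12\la\nabla^2f(y)(x-y),x-y\ra
\end{equation}
over $y+L$, where $L:=\para\partial g^*(z)$ is the {\em effective subspace}. The main result \cite[Theorem~3.1]{NVV} gives quadratic convergence near a tilt-stable minimizer $\ox$ at which $\nabla^2f$ is locally Lipschitz, without strict complementarity. In \cite{NVV2} the same authors minimize $Q$ over the polyhedron $\partial g^*(z)$ and add a line search. This yields global convergence, and the quadratic rate is again local and rests on tilt stability.

The neighborhood in \cite[Theorem~3.1]{NVV} has to avoid every face of $g$ that misses the solution. For $g=\|\cdot\|_1$ and $\oz=-\nabla f(\ox)$, its size is governed by the smallest positive number among $|\ox_i|$ and $1-|\oz_i|$. An exactly degenerate coordinate is thus harmless, while a nearly degenerate one can make the neighborhood arbitrarily small. Example~\ref{ex:chain} shows that this is a feature of the method and not of the proof. The identification bounds of \cite{NSH,DILY} involve margins of the same kind.

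\medskip
{\bf Our contribution.} We replace the neighborhood by a bound on the number of iterations at which the quadratic estimate fails. Let $\ell$ bound the Hessian of $f$, and write the proximal gradient step and its subgradient as
\[
T(x):=\prox_{g/\ell}\big(x-\nabla f(x)/\ell\big),\qquad Z(x):=\ell\,(x-T(x))-\nabla f(x)\in\partial g(T(x)).
\]

\begin{algorithm}[H]
\caption{Safeguarded Newton method with effective subspaces}\label{alg:main}
Input: $x_0\in\dom g$, $\ell>0$. For $k=0,1,\ldots$:
\begin{algorithmic}[1]
\STATE Take $u_k=x_k$, or any $u_k$ with $\varphi(u_k)\le\varphi(T(x_k))$. Put $y_k=T(u_k)$ and $z_k=Z(u_k)$.
\STATE Compute a Newton point $p_k$ from $(y_k,z_k)$ by rule (P) or rule (F).
\STATE Put $x_{k+1}=T(p_k)$ if $\varphi(T(p_k))\le\varphi(y_k)$, and $x_{k+1}=y_k$ otherwise.
\end{algorithmic}
\end{algorithm}

Rule (P) is the plain step of \cite{NVV}. Rule (F) follows the same direction, but continues on a smaller face whenever it meets the boundary of $\partial g^*(z_k)$. Let $S$ be the solution set of \eqref{P}. Theorem~\ref{thm:main} states that
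\[
\dist(x_{k+1},S)\le C\dist(x_k,S)^2\qquad\text{for all but at most $K$ indices }k\ge0.
\]
The constant $C$ depends only on smoothness and growth constants on a region containing the initial level set. Rule (F) needs quadratic growth in place of tilt stability, and it allows nonunique solutions of generalized linear models. For $u_k=x_k$ and condition number $\kappa$, we obtain the following values of $K$. The first three rows concern a unique minimizer and are uniform in all weights of $g$.

\begin{center}
\begin{tabular}{ll}
\toprule
Regularizer & $K$\\
\midrule
weighted $\ell_1$ & $O(n\kappa\ln2\kappa)$\\
$\ell_\infty$, sorted $\ell_1$, 1D total variation, fused Lasso & $O(n\kappa\ln2n\kappa)$\\
any finite bisubmodular regularizer & $O(n^2\kappa\ln2n\kappa)$\\
integer data bounded by $B$, any number of pieces & $O(n\kappa(n^2\ln2nB+\ln\kappa))$\\
\bottomrule
\end{tabular}
\end{center}

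For a weighted $\ell_1$ norm and bounded $\kappa$, for example, accuracy $\varepsilon$ costs $O(n+\log\log(1/\varepsilon))$ iterations after an initial linear phase whose length does not depend on the margins. Section~\ref{sec:lower} shows that the factor $n$ is necessary, and that the first row is sharp for rule (P) up to the logarithm.

The proof rests on two facts. A Newton step taken on a wrong face can be slow only if the current error is comparable to the distance from the solution to that face. Moreover, although there may be exponentially many faces, these distances have only a few distinct orders of magnitude.

Counting scales is a classical device in strongly polynomial algorithms \cite{Tardos,VY,Radzik,GGJ}. The closest result known to us is due to Fujishige, Kitahara and V\'egh \cite{FKV}. They solve nonnegative least squares exactly by first-order steps and face reductions, in a number of iterations that does not depend on the right-hand side. What we add is a uniform quadratic rate for nonquadratic losses and arbitrary polyhedral regularizers.

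\section{Preliminaries}

We write $\para G$ for the subspace parallel to the affine hull $\aff G$ of a convex set $G$, $\ri G$ for its relative interior, and $P_G$ for the Euclidean projection onto a closed convex set $G$. We use the convention $1/\infty=0$.

\subsection{Tools from Convex Analysis}

Fix finite index sets $I\neq\emptyset$ and $J$ and a representation
\begin{equation}\label{rep}
g(x)=\max_{i\in I}\{\la a_i,x\ra-b_i\}\quad\text{on}\quad\dom g=\{x\mid\la a_j,x\ra\le b_j,\ j\in J\}.
\end{equation}
The set $\partial g(x)$ is the convex hull of the active $a_i$ plus the cone generated by the active $a_j$. If $z\in\partial g(x)$ is written as such a combination with positive coefficients, then $\partial g^*(z)=\{u\mid z\in\partial g(u)\}$ consists of the points of $\dom g$ at which all the indices used are active. The function $g-\la z,\cdot\ra$ is constant on $\partial g^*(z)$.

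Let $\cF$ be the family of all nonempty faces of the polyhedra $\partial g^*(z)$, these polyhedra included, and let $\cF^*:=\{\partial g(x)\mid x\in\dom g\}$. Both families are finite. Each member of $\cF$ is described by linear equations and inequalities whose rows are of the form $(a_i-a_{i'},b_i-b_{i'})$ or $(a_j,b_j)$.

\begin{Lemma}[Dual face]\label{lem:dual}
Let $F=\partial g^*(z)\ne\emptyset$, $y^\circ\in\ri F$ and $F^\circ:=\partial g(y^\circ)\in\cF^*$. Then $z\in F^\circ$, and every $w\in F^\circ$ satisfies $w-z\perp\para F$ and $w\in\partial g(u)$ for all $u\in F$.
\end{Lemma}
\begin{proof}
The inclusion $z\in F^\circ$ holds because $y^\circ\in F$. For $u\in F$ we have $\la z,u-y^\circ\ra=g(u)-g(y^\circ)\ge\la w,u-y^\circ\ra$. Since $y^\circ\in\ri F$, equality holds throughout $F$. Hence $w-z\perp\para F$ and $g(u)=g(y^\circ)+\la w,u-y^\circ\ra$, which gives $w\in\partial g(u)$.
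\end{proof}

\subsection{Growth conditions and the proximal gradient step}

Put $\varphi^\star:=\min\varphi$ and $D(x):=\dist(x,S)$. We make two assumptions.

\begin{itemize}
\item[\bf(A1)] $S$ is nonempty and bounded, and there is a subspace $V\supset S-S$ such that $\nabla f(x+d)=\nabla f(x)$ for all $x\in\R^n$ and $d\in V$.
\end{itemize}
If the minimizer is unique, (A1) holds with $V=\{0\}$. Under (A1) all Hessians of $f$ vanish on $V$, and $\oz:=-\nabla f(\ox)$ and $\bar H:=\nabla^2f(\ox)$ do not depend on $\ox\in S$.
\begin{itemize}
\item[\bf(A2)] There are $R\in(0,\infty]$, $0<\mu\le\ell$ and $M\ge\mu/R$ such that, on $\Omega:=\{x\mid D(x)\le R\}$,
\[
\|\nabla^2f(x)\|\le\ell,\qquad\|\nabla^2f(x)-\bar H\|\le MD(x),\qquad\varphi(x)-\varphi^\star\ge\tfrac\mu2D(x)^2.
\]
\end{itemize}
The requirement $M\ge\mu/R$ is a normalization, since $M$ can be increased. We set
\[
\kappa:=\ell/\mu,\qquad E(x):=\sqrt{2(\varphi(x)-\varphi^\star)/\mu}.
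\]
Note that
\begin{equation}\label{level}
E(x)\le R\quad\Longrightarrow\quad x\in\Omega\ \text{ and }\ D(x)\le E(x).
\end{equation}
Indeed, if $D(x)>R$, convexity would give $E(x')<R$ at the point $x'\in[P_Sx,x]$ with $D(x')=R$, contradicting (A2).

Rule (P) needs one more condition, which rule (F) does not.
\begin{itemize}
\item[\bf(A3)] There is $r\in(0,R]$ with $M\ge\mu/r$ such that $\la\nabla^2f(y)d,d\ra\ge\mu\|d\|^2$ for all $d\in\para\partial g^*(z)$, whenever $z\in\partial g(y)$, $D(y)\le r$ and $\|z-\oz\|\le\ell r$.
\end{itemize}
It holds with $r=R$ if $f$ is $\mu$-strongly convex on $\Omega$.

\begin{Remark}[Scope of the assumptions]\label{rem:scope}
Suppose that (A1) holds and that the last two inequalities of (A2) hold for $D(x)\le r_0$, with growth modulus $\mu_0$. By convexity, $\varphi-\varphi^\star\ge\mu_0r_0D/2$ wherever $D\ge r_0$. For each finite $R\ge r_0$, (A2) therefore holds with $\mu=\mu_0r_0/R$, and $\ell$ and $M$ exist by compactness. Since $\mu R^2\to\infty$ as $R\to\infty$, {\em any} given $x_0\in\dom g$ satisfies $E(x_0)\le R$ for large $R$. This applies in two main cases.

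{\bf(i)} Assume the hypotheses of \cite[Theorem~3.1]{NVV}. A tilt-stable minimizer of a convex function is unique and has local quadratic growth \cite{DL13}. The first part of the proof of that theorem shows that $\nabla^2f(y)$ is uniformly positive definite on $\para\partial g^*(z)$ for $(y,z)\in\gph\partial g$ near $(\ox,\oz)$. So (A3) also holds, if we take $R$ large, then $r$ small, and then $M$ large.

{\bf(ii)} Let $f(x)=\phi(Ax)+\la c,x\ra$ with $\nabla^2\phi$ positive definite and locally Lipschitz, and let $S$ be nonempty and bounded. Then (A1) holds with $V=\Ker A$. Quadratic growth near $S$ is a well-known consequence of Hoffman's error bound; see \cite[Section~4]{DL18}.
\end{Remark}

The following estimates are standard; see \cite{BT,NNG}.

\begin{Lemma}[Proximal gradient step]\label{lem:pg}
Under {\rm(A1)} and {\rm(A2)}, every $x\in\Omega$ satisfies
\[
D(T(x))\le D(x),\quad\|Z(x)-\oz\|\le\ell D(x),\quad E(T(x))\le\sqrt\kappa\,D(x),\quad E(T(x))\le e^{-1/(8\kappa)}E(x).
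\]
\end{Lemma}
\begin{proof}
Let $\ox=P_Sx$, so that $T(\ox)=\ox$ and $Z(\ox)=\oz$. The map ${\rm Id}-\nabla f/\ell$ is nonexpansive on the convex set $\Omega$, and $\prox_{g/\ell}$ and ${\rm Id}-\prox_{g/\ell}$ are nonexpansive on $\R^n$. This gives the first two inequalities. The descent lemma on $[x,T(x)]\subset\Omega$ and the convexity of $f$ give $\varphi(T(x))\le\varphi(u)+\frac\ell2\|u-x\|^2$ for all $u$. The choice $u=\ox$ proves the third inequality. For $x\in\dom g$, the choice $u=x+(\ox-x)/(2\kappa)$ yields $E(T(x))^2\le(1-\frac1{4\kappa})E(x)^2$, which proves the last one.
\end{proof}

\section{Uniform quadratic convergence with effective subspaces}\label{sec:main}

We first specify the two rules. Let $(y,z)\in\gph\partial g$, $H:=\nabla^2f(y)$, $F:=\partial g^*(z)$ and $L:=\para F$, and let $Q$ be given by \eqref{Q}.

{\em Rule} (P) returns the minimizer of $Q$ over $y+L$ if $H$ is positive definite on $L$, and returns $y$ otherwise.

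{\em Rule} (F) is the following procedure. It is the minor cycle of Wolfe \cite{Wolfe} and of Lawson and Hanson \cite{LH}, also used in \cite{FKV}, applied to $Q$ on $F$.

\begin{algorithm}[H]
\caption{Face-reducing Newton step, rule (F)}\label{alg:face}
Start with $p=y$ and $G=F$.
\begin{algorithmic}[1]
\STATE If $H$ is positive definite on $\para G$, let $\hat p$ minimize $Q$ over $\aff G$. Return $\hat p$ if $\hat p\in G$. Otherwise put $d=\hat p-p$ and go to Step 3.
\STATE Choose $0\ne d\in\Ker H\cap\para G$ with $\la\nabla f(y)+z,d\ra\le0$. Return $y$ if $p+\R_+d\subset G$.
\STATE Replace $p$ by $p+td$, where $t=\max\{t'\ge0\mid p+t'd\in G\}$. Replace $G$ by its smallest face containing the new $p$, and go to Step 1.
\end{algorithmic}
\end{algorithm}

The vector in Step 2 exists because $H$ is positive semidefinite. The value $Q(p)$ never increases. After Step 3 the point $p$ is not in the relative interior of the old face, so $\dim G$ decreases and there are at most $\dim L+1$ passes. The matrix $H$ is fixed and the subspaces are nested. Each lost dimension can thus be handled by a rank-one update of a kernel basis or of a reduced inverse. Besides at most $\dim L$ ratio tests, rule (F) costs $O(n^3)$ operations, the order of one dense Newton system.

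The geometry of $g$ enters the analysis only through the next notion.

\begin{Definition}[Margins and covers]
The set of {\em margins} of problem \eqref{P} is
\[
\cM:=\{\dist(S,G)\mid G\in\cF\}\cup\{\dist(\oz,G^*)/\ell\mid G^*\in\cF^*\},
\]
where $\dist(S,G)=\min_{u\in G}D(u)$. The problem has an {\em $(N,\chi)$-cover} if its positive margins lie in a union of at most $N$ intervals of the form $[t,\chi t]$ with $t>0$.
\end{Definition}

The positions of these intervals are unrestricted. Section~\ref{sec:reg} gives values of $N$ and $\chi$ that depend only on $g$ and $V$. We now estimate one Newton step, without assuming that $F$ contains a solution.

\begin{Lemma}[Newton step on an arbitrary face]\label{lem:step}
Assume {\rm(A1)} and {\rm(A2)}. Let $(y,z)\in\gph\partial g$ and $s>0$ satisfy $D(y)\le s$ and $\|z-\oz\|\le\ell s$.
\begin{itemize}
\item[\bf(i)] If {\rm(A3)} holds and $s\le r$, then the output $p$ of rule {\rm(P)} satisfies, for some $\rho\in\cM$,
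\[
\rho\le s\quad\text{and}\quad D(p)\le\max\{3Ms^2/\mu,\ 6\kappa\rho\}.
\]
\item[\bf(ii)] If $6M\sqrt\kappa\,s\le\mu$, then the output $p$ of rule {\rm(F)} satisfies, for some $\rho\in\cM$,
\[
\rho\le3\sqrt\kappa\,s\quad\text{and}\quad D(p)\le\max\{18Ms^2/\mu,\ 3\sqrt\kappa\,\rho\}.
\]
\end{itemize}
\end{Lemma}
\begin{proof}
In both cases $s\le R$, so $y\in\Omega$. For $\ox\in S$ put
\[
\xi:=\nabla f(y)-\nabla f(\ox)-H(y-\ox)=\int_0^1\big[\nabla^2f(\ox+t(y-\ox))-H\big](y-\ox)\,dt.
\]
By (A1), $\xi$ does not depend on $\ox$ and is orthogonal to $V$. Taking $\ox=P_Sy$ and comparing both Hessians with $\bar H$, we get $\|\xi\|\le\frac32Ms^2$. Moreover,
\begin{equation}\label{gradQ}
\nabla Q(x)=\xi+(z-\oz)+H(x-\ox)\quad\text{for all }x\in\R^n,\ \ox\in S.
\end{equation}
Let $w$ be the projection of $\oz$ onto the set $F^\circ$ of Lemma~\ref{lem:dual}. Then $\|w-\oz\|/\ell\in\cM$, and $\|w-\oz\|\le\ell s$ because $z\in F^\circ$.

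{\bf(i)} Choose $u\in F$ with $D(u)=\dist(S,F)\le s$. Put $\ox=P_Su$ and $\rho=\max\{D(u),\|w-\oz\|/\ell\}$, so that $\rho\in\cM$ and $\rho\le s$. We have $p-u\in L$, and both $\nabla Q(p)$ and $w-z$ are orthogonal to $L$. By (A3) and \eqref{gradQ},
\[
\mu\|p-u\|^2\le\la H(p-u),p-u\ra=-\la\xi+(w-\oz)+H(u-\ox),p-u\ra\le(\|\xi\|+2\ell\rho)\|p-u\|.
\]
Hence $D(p)\le\rho+\|p-u\|\le3\kappa\rho+\frac32Ms^2/\mu$, which proves (i).

{\bf(ii)} Put $\theta:=3\sqrt\kappa\,s$. Then $M\theta\le\mu/2$, $\theta\le R$ and $\|\xi\|\le\mu s/(4\sqrt\kappa)$. Define
\[
h(x):=g(x)-g(\ox)-\la\oz,x-\ox\ra,\qquad m(x):=\tfrac12\la H(x-\ox),x-\ox\ra+\la\xi,x-\ox\ra+h(x).
\]
These convex functions do not depend on $\ox\in S$, since $S\subset\partial g^*(\oz)$, $HV=\{0\}$ and $\xi\perp V$. By \eqref{gradQ}, $m-Q$ is constant on $F$.

We bound $m$ from both sides. Let $D(x)\le\theta$ and $\ox=P_Sx$. Taylor's formula gives
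\[
\varphi(x)-\varphi^\star=h(x)+\int_0^1(1-t)\la\nabla^2f(\ox+t(x-\ox))(x-\ox),x-\ox\ra\,dt.
\]
Replacing the Hessian by $H$ changes the integral by at most $M(\theta/6+s/2)D(x)^2\le\frac\mu6D(x)^2$. Quadratic growth thus implies
\begin{equation}\label{mlow}
m(x)\ge\tfrac\mu3D(x)^2-\|\xi\|D(x)\quad\text{whenever }D(x)\le\theta.
\end{equation}
If $u\in F$ and $\ox=P_Su$, then $w\in\partial g(u)$ gives $h(u)\le\la w-\oz,u-\ox\ra$. Therefore
\begin{equation}\label{mup}
m(u)\le\tfrac\ell2D(u)^2+\big(\|\xi\|+\|w-\oz\|\big)D(u)\quad\text{for all }u\in F.
\end{equation}

By \eqref{mup}, $m(y)\le\frac74\ell s^2$. By \eqref{mlow}, $m(x)\ge\frac94\ell s^2$ whenever $D(x)=\theta$. Since $D(y)<\theta$ and $m$ is convex, the set $\{m\le m(y)\}$ is contained in the bounded set $\{D<\theta\}$. A ray found in Step 2 of Algorithm~\ref{alg:face} and contained in $G$ would lie in $\{m\le m(y)\}$, which is impossible. So the procedure ends in Step 1. Its output $p$ minimizes $m$ over some face $G\in\cF$ of $F$, and $D(p)<\theta$.

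Choose $u\in G$ with $D(u)=\dist(S,G)\le D(p)$, and put $\rho=\max\{D(u),\|w-\oz\|/\ell\}$. Then $\rho\in\cM$ and $\rho\le\theta$. From $m(p)\le m(u)$, \eqref{mlow} and \eqref{mup} we obtain $\frac\mu3D(p)^2\le\frac32\ell\rho^2+2\|\xi\|D(p)$, and hence
\[
D(p)^2\le\tfrac92\kappa\rho^2+(9Ms^2/\mu)D(p).
\]
One of the two terms on the right is at least $D(p)^2/2$. This proves (ii).
\end{proof}

\begin{Theorem}[Uniform quadratic convergence]\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}, and let problem \eqref{P} have an $(N,\chi)$-cover. Run Algorithm~\ref{alg:main} from any $x_0\in\dom g$ with $E(x_0)\le R$, either with rule {\rm(F)}, or with rule {\rm(P)} under the further assumption {\rm(A3)}. Let $q\in(0,1)$ satisfy $E(y_k)\le qE(x_k)$ for all $k$; the value $q=e^{-1/(8\kappa)}$ is always admissible. Put
\[
C:=\frac{18\kappa^2M}{\mu},\qquad K:=N\left(2+\left\lfloor\frac{\ln(9\kappa^{3/2}\chi)}{\ln(1/q)}\right\rfloor\right).
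\]
Then the following statements hold.
\begin{itemize}
\item[\bf(i)] $D(x_k)\le E(x_k)\le q^kE(x_0)$ for all $k\ge0$.
\item[\bf(ii)] For all but at most $K$ indices $k\ge0$,
\begin{equation}\label{quad}
D(x_{k+1})\le E(x_{k+1})\le C\,D(x_k)^2.
\end{equation}
\item[\bf(iii)] If $C=0$, then $x_{K+1}\in S$. If $C>0$ and $0<\varepsilon\le1/(2C)$, then $E(x_k)\le\varepsilon$ for
\[
k\ge\left\lceil\frac{\ln\max\{1,2CE(x_0)\}}{\ln(1/q)}\right\rceil+K+\left\lceil\log_2\log_2\frac1{C\varepsilon}\right\rceil.
\]
\end{itemize}
\end{Theorem}
\begin{proof}
Write $E_k:=E(x_k)$ and $s_k:=D(u_k)$, and suppose that $E_k\le R$. By \eqref{level} and Lemma~\ref{lem:pg}, both choices in Step 1 give $E(u_k)\le E_k$, $u_k\in\Omega$ and $E(y_k)\le E(T(x_k))\le e^{-1/(8\kappa)}E_k$. Step 3 gives $E_{k+1}\le E(y_k)$. Induction proves (i) and the admissibility of $q=e^{-1/(8\kappa)}$.

We next record that
\begin{equation}\label{sk}
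s_k\le E_k,\qquad s_k\le\sqrt\kappa\,D(x_k),\qquad E_{k+1}\le\sqrt\kappa\,\min\{s_k,D(p_k)\}.
\end{equation}
The first inequality follows from $D(u_k)\le E(u_k)$. The second is trivial if $u_k=x_k$, and otherwise follows from $E(u_k)\le E(T(x_k))\le\sqrt\kappa D(x_k)$. For the third, Lemma~\ref{lem:pg} gives $E(y_k)\le\sqrt\kappa s_k$. It also gives $E(T(p_k))\le\sqrt\kappa D(p_k)$ if $p_k\in\Omega$, while $D(p_k)>R\ge s_k$ if $p_k\notin\Omega$.

Call $k$ {\em exceptional} if $E_{k+1}>CD(x_k)^2$. For such an index, \eqref{sk} yields
\begin{equation}\label{exc}
\sqrt\kappa\,s_k\ge E_{k+1}>18\kappa Ms_k^2/\mu.
\end{equation}
Thus $s_k>0$ and $18M\sqrt\kappa\,s_k<\mu$. Under (A3) this also implies $s_k\le r$. By Lemma~\ref{lem:pg}, $D(y_k)\le s_k$ and $\|z_k-\oz\|\le\ell s_k$. So Lemma~\ref{lem:step} applies with $s=s_k$ and provides a margin $\rho_k$. Since $E_{k+1}\le\sqrt\kappa D(p_k)$, inequality \eqref{exc} excludes the first term of the maximum in that lemma. With $\beta:=1$ for rule (P) and $\beta:=3\sqrt\kappa$ for rule (F), we conclude that
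\begin{equation}\label{window}
\rho_k\le\beta E_k\quad\text{and}\quad0<E_{k+1}\le9\kappa^{3/2}\rho_k/\beta.
\end{equation}
In particular, $\rho_k$ is positive and lies in one of the intervals of the cover.

Let $k<k'$ be exceptional, with $\rho_k$ and $\rho_{k'}$ in the same interval $[t,\chi t]$. By \eqref{window} and the linear decrease of $E_k$,
\[
t/\beta\le E_{k'}\le q^{k'-k-1}E_{k+1}\le q^{k'-k-1}\,9\kappa^{3/2}\chi\,t/\beta.
\]
The number $t$ cancels, and we get $k'-k-1\le\ln(9\kappa^{3/2}\chi)/\ln(1/q)$. Each interval therefore accounts for at most $K/N$ exceptional indices. This proves (ii).

If $C=0$, one of the indices $0,\ldots,K$ satisfies \eqref{quad}, so $E_{K+1}=0$. If $C>0$, the first term of the bound in (iii) is enough to reach $CE_k\le1/2$. From then on $CE_k$ never increases, and $CE_{k+1}\le(CE_k)^2$ at all but $K$ indices. After $j$ such squarings we have $CE_k\le2^{-2^j}$. This proves (iii).
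\end{proof}

\begin{Remark}[Comparison with \cite{NVV,NVV2}]
By Remark~\ref{rem:scope}, the hypotheses of \cite[Theorem~3.1]{NVV} suffice to apply Theorem~\ref{thm:main}, with either rule, from every point of $\dom g$. The local estimate of \cite{NVV} is the case $\rho=0$ of Lemma~\ref{lem:step}(i). This case must occur once $s$ is below the smallest positive margin.

For rule (P), the radius $r$ in (A3) enters $C$ through $M\ge\mu/r$. Rule (F) is free of this dependence and applies to more problems. For instance, $f(x)=\frac12(x_1+x_2)^2$ and the indicator function $g$ of $\R^2_+$ satisfy (A1) and (A2). The minimizer $0$ is not tilt stable, and at $z=0$ the subproblem of \cite{NVV} has a line of solutions.

The proof of Lemma~\ref{lem:step}(ii) also applies, with $G=F$, to an exact minimizer of $Q$ over $F$. So Theorem~\ref{thm:main} holds without (A3) if $p_k$ solves the effective-set subproblem of \cite{NVV2}, with $p_k=y_k$ when there is no solution.
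\end{Remark}

With $u_k=x_k$ the method uses no parameter other than $\ell$, and
\begin{equation}\label{Kista}
K\le N\big(2+8\kappa\ln(9\kappa^{3/2}\chi)\big).
\end{equation}
If $\kappa$ is known, restarted FISTA (see, e.g., \cite{NNG}) moves the factor $\kappa$ out of the number of Newton steps.

\begin{Corollary}[FISTA--Newton method]\label{cor:fista}
In the setting of Theorem~\ref{thm:main}, let $\nabla f$ be $\ell$-Lipschitz on $\R^n$. Obtain $u_k$ from $T(x_k)$ by $j\ge1$ consecutive runs of FISTA with stepsize $1/\ell$, each of $\lceil4\sqrt\kappa\rceil$ steps. Then \eqref{quad} fails at most $N\big(2+j^{-1}\log_2(9\kappa^{3/2}\chi)\big)$ times. If $j>\log_2(9\kappa^{3/2}\chi)$, it fails at most $2N$ times.
\end{Corollary}
\begin{proof}
By \cite[Theorem~4.4]{BT}, $i$ steps of FISTA from a point $x$ produce $x'$ with $\varphi(x')-\varphi^\star\le2\ell D(x)^2/(i+1)^2$. If $E(x)\le R$ and $i\ge4\sqrt\kappa$, then \eqref{level} gives $E(x')\le E(x)/2$. Hence $u_k$ is admissible in Step 1, and Theorem~\ref{thm:main} applies with $q=2^{-j}$.
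\end{proof}

\section{Margins of several polyhedral regularizers}\label{sec:reg}

This section constructs covers that do not depend on $f$, except through $V$. Together with \eqref{Kista}, they give the table in the Introduction. We cover the primal and the dual distances separately, so the factor $1/\ell$ in $\cM$ plays no role.

The first result applies to every regularizer. By Corollary~\ref{cor:fista}, it gives the bound $4n+4$ stated in the abstract. Its proof uses a greedy-basis argument in the spirit of the analysis of the discrete Newton method \cite{Radzik}.

\begin{Proposition}[General polyhedral functions]\label{prop:gen}
For every $g$ and $V$ there is $\chi=\chi(g,V)$ such that each problem satisfying {\rm(A1)} has a $(2n+2,\chi)$-cover. If $V=\Ker A$, and the entries of $A$ and of the data in \eqref{rep} are integers of absolute value at most $B\ge1$, then one can take $\ln\chi=O(n^2\ln2nB)$ with an absolute implied constant.
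\end{Proposition}
\begin{proof}
Write $V=\Ker A$ and fix $\ox\in S$. By (A1), $S=\{x\in\partial g^*(\oz)\mid Ax=A\ox\}$. The $\ell_\infty$ distance from $S$ to $G\in\cF$ is therefore
\[
\min\{t\mid Ax=A\ox,\ x\in\partial g^*(\oz),\ u\in G,\ \|x-u\|_\infty\le t\}.
\]
By Carath\'eodory's theorem, an $\ell_\infty$-nearest point to $\oz$ in $G^*\in\cF^*$ is a combination of at most $n+1$ of the generators $a_i,a_j$ of $G^*$. So the $\ell_\infty$ distance from $\oz$ to $G^*$ is the value of a linear program in $t$ and at most $n+1$ coefficients.

All these programs have at most $2n+1$ variables $v$, one of which is the objective $t$. Their constraints have the form $Pv\le P'w$ with $w=(\ox,1)$ or $w=(\oz,1)$. The pair $(P,P')$ belongs to a finite list determined by $g$ and $A$. The optimal value is attained at a basic solution. By Cramer's rule, it is either zero or equal to $|\la c,w\ra|/\Delta$, where $\Delta>0$ is the absolute value of a minor of $P$ and the entries of $c\in\R^{n+1}$ are, up to sign, minors of $(P\ P')$ of order at most $2n+1$.

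Let $\mathcal C$ be the finite set of all such vectors $c$, and let $\Delta_-$ and $\Delta_+$ be the least and largest $\Delta$. Let $\gamma\ge1$ bound the sum of the absolute values of the coefficients whenever a member of $\mathcal C$ is a combination of linearly independent members.

Fix $w$ and list $\mathcal C$ by nondecreasing $|\la c,w\ra|$. Call a vector a {\em leader} if it is not in the span of its predecessors. There are at most $n+1$ leaders, and they are linearly independent. Each $c\ne0$ is a combination of the leaders listed no later than $c$. If $c'$ is the last of them, then $|\la c',w\ra|\le|\la c,w\ra|\le\gamma|\la c',w\ra|$. The positive values $|\la c,w\ra|$ thus lie in $n+1$ intervals of ratio $\gamma$. Applying this to both vectors $w$ and passing to Euclidean distances, we obtain a cover with $N=2n+2$ and $\chi=\sqrt n\,\gamma\Delta_+/\Delta_-$.

For integer data, all the minors above are integers bounded by $\Gamma:=(2n+1)!\,(2B)^{2n+1}$. Hence $\Delta_+/\Delta_-\le\Gamma$, and Cramer's rule allows $\gamma=(n+1)(n+1)!\,\Gamma^{n+1}$.
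\end{proof}

In the rest of this section the minimizer $\ox$ is unique.

\begin{Proposition}[Separable functions]\label{prop:sep}
Let $g(x)=\sum_ig_i(x_i)$, where the $g_i$ have $b$ breakpoints in total, counting finite endpoints of their domains. Then the problem has a $(2b+n,\sqrt2)$-cover. In particular, a weighted $\ell_1$ norm has a $(3n,\sqrt2)$-cover.
\end{Proposition}
\begin{proof}
The members of $\cF$ are boxes whose finite endpoints are breakpoints. The members of $\cF^*$ are boxes whose finite endpoints are slopes, and there are at most $b+n$ slopes. So each $\dist(\ox,G)^2$ is a subset sum of $b$ fixed nonnegative numbers, and each $\dist(\oz,G^*)^2$ is a subset sum of at most $b+n$ such numbers.

It remains to cover the positive subset sums of $0<c_1\le\dots\le c_m$ by $m$ intervals of ratio $2$. Put $\Sigma_j=c_1+\dots+c_j$ and $t_j=\max\{c_j,\Sigma_{j-1}\}$, with $\Sigma_0=0$. A sum with largest index $j$ lies in $[c_j,\Sigma_j]$. For $j\ge2$ we have $[c_j,\Sigma_j]\subset[c_{j-1},\Sigma_{j-1}]\cup[t_j,2t_j]$. By induction, the intervals $[t_j,2t_j]$ suffice.
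\end{proof}

A {\em chamber} is a cone $\{x\mid\epsilon_1x_{\pi(1)}\ge\dots\ge\epsilon_nx_{\pi(n)}\ge0\}$, where $\pi$ is a permutation and $\epsilon_i=\pm1$. It is generated by $n$ vectors of $\{0,\pm1\}^n$, having $1,\ldots,n$ nonzero entries. We call a convex function $g:\R^n\to\R$ {\em bisubmodular} if it is linear on every chamber. This class contains the Lov\'asz extensions of submodular functions, anisotropic total variation on any weighted graph, and all the penalties named in the Introduction. The pairwise minima in the next proof adapt an idea used for submodular functions in \cite{DDSSS}; see \cite{GGJ} for a related count of scales.

\begin{Proposition}[Bisubmodular functions]\label{prop:bi}
If $g$ is bisubmodular, the problem has a $(4n^2+n,6n^4)$-cover. It has a $(5n,6n^4)$-cover in each of the following cases:
\begin{itemize}
\item[\bf(i)] $g$ is a sorted $\ell_1$ norm, which includes the $\ell_\infty$, $\ell_1+\ell_\infty$ and OSCAR penalties;
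\item[\bf(ii)] $g(x)=\sum_i\lambda_i|x_i|+\sum_i\lambda_i'|x_i-x_{i+1}|$ with $\lambda_i,\lambda_i'\ge0$.
\end{itemize}
\end{Proposition}
\begin{proof}
{\bf Primal distances.} The function $g$ is sublinear. A nonempty set $\partial g^*(z)$ is the zero set of $g-\la z,\cdot\ra$, which is nonnegative and linear on chambers. Hence each $G\in\cF$ meets each chamber in a face of that chamber, and $\dist(\ox,G)=\dist(\ox,W)$ for some face $W$ of a chamber. The cone $W$ is defined by weak inequalities, each comparing two of the numbers $0,\pm x_1,\ldots,\pm x_n$.

Suppose that $\ox\notin W$, and let $\nu>0$ be the largest violation of these inequalities at $\ox$. Then $\dist(\ox,W)\ge\nu/\sqrt2$. The sorted numbers $0,|\ox_1|,\ldots,|\ox_n|$ determine $n$ consecutive gaps. Let $\psi$ be the continuous odd function with slope $0$ on the gaps of length at most $\nu$ and slope $1$ elsewhere on $\R_+$. Applied to each coordinate of $\ox$, it preserves the satisfied inequalities and turns the violated ones into equations. So the resulting point lies in $W$. It differs from $\ox$ by at most $n\gamma$ in each coordinate, where $\gamma$ is the largest gap length not exceeding $\nu$. Thus $\dist(\ox,W)\in[\gamma/\sqrt2,n^{3/2}\gamma]$, and $n$ intervals cover the primal distances.

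{\bf Dual distances.} Put $h:=g-\la\oz,\cdot\ra\ge0$, so that $\delta:=\dist(\oz,\partial g(x))=\dist(0,\partial h(x))$. If $x=0$, then $\delta=0$. Otherwise $x$ is a positive combination of some generators $\sigma^1,\ldots,\sigma^m$ of a chamber, and
\[
\partial h(x)=\{v\in\partial h(0)\mid\la v,\sigma^i\ra=h(\sigma^i),\ i=1,\ldots,m\}=\partial h(\hat x),\quad\text{where }\hat x:=2\textstyle\sum_i\sigma^i.
\]
With $\eta:=\max_ih(\sigma^i)$, this gives $\delta\ge\eta/\sqrt n$. Distinct numbers among $0,\pm\hat x_i$ differ by at least $2$. So for $\|d\|\le1$ the points $\hat x$ and $\hat x+d$ share a chamber, and
\[
h'(\hat x;d)=h(\hat x+d)-h(\hat x)\ge-h(\hat x)\ge-2n\eta.
\]
If $\delta>0$ and $v$ is the least-norm element of $\partial h(\hat x)$, then $h'(\hat x;-v/\delta)=-\delta$. Hence $\eta/\sqrt n\le\delta\le2n\eta$. It now suffices to cover the positive values of $h$ on $\{0,\pm1\}^n$ by intervals of ratio $3n^2$. We need $4n^2$ such intervals in general and $4n$ in cases (i) and (ii).

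{\bf The general case.} For $\sigma,\tau\in\{0,\pm1\}^n$, define the join $\sigma\sqcup\tau:=\sign(\sigma+\tau)$ and the meet $\sigma\sqcap\tau:=\sigma+\tau-\sigma\sqcup\tau$. The meet keeps exactly the common nonzero entries. The join and the meet share a chamber, so
\[
h(\sigma\sqcup\tau)+h(\sigma\sqcap\tau)=h(\sigma+\tau)\le h(\sigma)+h(\tau).
\]
Since $h\ge0$, it is subadditive under each of the two operations. For $\omega=(i,j,\epsilon,\epsilon')$ with $\epsilon,\epsilon'=\pm1$, let $U_\omega:=\{\tau\in\{0,\pm1\}^n\mid\tau_i=\epsilon,\ \tau_j\ne\epsilon'\}$. When this set is nonempty, let $\tau^\omega$ minimize $h$ over it.

Given $\sigma\ne0$, put $c:=\max\{h(\tau^\omega)\mid\sigma\in U_\omega\}\le h(\sigma)$. For each $i$ with $\sigma_i\ne0$, form the meet of the at most $2n$ vectors $\tau^\omega$ such that $\sigma\in U_\omega$ and $\omega$ has first index $i$. Its $i$th entry is $\sigma_i$, and its $j$th entry lies in $\{0,\sigma_j\}$ for every $j$. The join of these meets is therefore $\sigma$, and $c\le h(\sigma)\le2n^2c$. There are at most $4n^2$ possible values of $c$.

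{\bf Cases (i) and (ii).} We write each $h(\sigma)$ as a combination of at most $4n$ fixed nonnegative numbers, with nonnegative integer coefficients of sum at most $3n^2$. Then $h(\sigma)\in[c,3n^2c]$, where $c$ is the largest number that occurs with a nonzero coefficient.

In case (i), write $\oz=\sum_i\zeta_i\sigma^i$ with $\zeta_i\ge0$, where $\sigma^1,\ldots,\sigma^n$ generate a chamber and $\sigma^i$ has $i$ nonzero entries. If $\sigma$ has $k\ge1$ nonzero entries, then $g(\sigma)=g(\sigma^k)$ and
\[
h(\sigma)=h(\sigma^k)+\sum_{i=1}^n\zeta_i\big(\min\{i,k\}-\la\sigma^i,\sigma\ra\big).
\]
In case (ii), write $g=\sum_{j=1}^{2n-1}w_j|\la v_j,\cdot\ra|$, where each $\la v_j,x\ra$ is some $x_i$ or $x_i-x_{i+1}$. Since $\oz\in\partial g(0)$, we have $\oz=\sum_j\zeta_jv_j$ with $|\zeta_j|\le w_j$. Then
\[
h(\sigma)=\sum_j\Big[(w_j-\zeta_j)\max\{\la v_j,\sigma\ra,0\}+(w_j+\zeta_j)\max\{-\la v_j,\sigma\ra,0\}\Big].
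\]
Both expressions have the required form.
\end{proof}

\section{Worst-case examples}\label{sec:lower}

In the three examples below, $f$ is a strongly convex quadratic and Algorithm~\ref{alg:main} is run with $u_k=x_k$. Assumptions (A1)--(A3) hold with $R=r=\infty$ and $M=0$. Thus $C=0$, and an index $k$ is exceptional exactly when $x_{k+1}\ne\ox$.

\begin{Example}[Rule (P) can have $\lfloor n\kappa/4\rfloor$ exceptional steps]\label{ex:nk}
Let $f=\frac12\|\cdot\|^2$, $\mu=1$, $\ell=\kappa\ge8$, $\alpha=1/\kappa$ and $\vartheta=3/4$. Let $g(x)=\sum_i\lambda_i|x_i|$ with $\lambda_i=2^{-i}\vartheta^i$, so that $\ox=0$. Start from $x_{0,i}=2^{-i}(1-\vartheta^i)$. As long as all Newton points are rejected,
\[
y_{k,i}=2^{-i}\max\{\tau-\vartheta^i,0\},\qquad\text{where }\tau=(1-\alpha)^{k+1}.
\]
Suppose that $\tau>\vartheta^n$, and let $j$ be the least index with $\vartheta^j<\tau$. Then $\tau\le\vartheta^{j-1}$ and
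\[
\varphi(y_k)=\tfrac12\sum_{i\ge j}4^{-i}(\tau^2-\vartheta^{2i})\le\tfrac12\big(\tfrac43\vartheta^{-2}-1\big)\lambda_j^2<\lambda_j^2.
\]
On the other hand, $z_{k,j}=\lambda_j$ and $p_{k,j}=-\lambda_j$. So $|T(p_k)_j|=(1-2\alpha)\lambda_j\ge\frac34\lambda_j$ and $\varphi(T(p_k))\ge\frac{33}{32}\lambda_j^2$. The Newton point is rejected again, and $x_{k+1}=y_k\ne0$.

Since $-\ln(1-\alpha)\le8/(7\kappa)$ and $2/7<\ln(4/3)$, the condition $\tau>\vartheta^n$ holds whenever $k+1\le n\kappa/4$. The bound $O(n\kappa\ln2\kappa)$ is thus sharp up to the logarithm.

Multiplying the weights and $x_0$ by $t>0$ multiplies all iterates by $t$. For small $t$, the quadratic estimate therefore fails at these indices with any prescribed constant in place of $C$. To make $\ell$ the exact norm of the Hessian, one can append a coordinate with curvature $\kappa$ and initial value $0$.
\end{Example}

\begin{Example}[The factor $n$ is needed for both rules]\label{ex:chain}
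We adapt the tridiagonal construction of \cite[Section~2.1]{Nes}. Let $n\ge3$, and let $H$ have entries $4$ on the diagonal, $-1$ next to it, and $0$ elsewhere. We may take $\mu=2$ and $\ell=6$. For $0<t\le1$ put $\ox_i=t5^{-i}$ and
\[
f(x)=\tfrac12\la H(x-\ox),x-\ox\ra-\textstyle\sum_ix_i,\qquad g=\|\cdot\|_1.
\]
The minimizer $\ox$ is tilt stable and strictly complementary, and $-1<(H\ox)_i<0$ for $i\ge2$.

Let $X_j$ be the span of the first $j$ coordinate vectors. For $x\in X_j$ and $i\ge j+2$, we have $-\nabla f(x)_i=1+(H\ox)_i\in(0,1)$. Hence, for any stepsize, $T(x)_i=0$ and $Z(x)_i\in(0,1)$. It follows that $T(x)\in X_{j+1}$ and $\partial g^*(Z(x))\subset X_{j+1}$.

Consider any method that starts at $0$ and uses only proximal gradient steps, linear combinations, and moves within the resulting effective subspaces. After $j<n$ proximal gradient steps it is still in $X_j$, so its error is at least $t5^{-n}$. Algorithm~\ref{alg:main} has $x_k\in X_{2k}$, and hence at least $\lceil n/2\rceil-1$ exceptional steps.

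The ISTA--Newton method of \cite{NVV} has $\|x_0-\ox\|\le t$ and $\|x_1-\ox\|\ge t/25$. Letting $t\downarrow0$, we see that its radius and constant of quadratic convergence cannot both be chosen in terms of $g$, $\ell$, $\mu$ and $M$.
\end{Example}

\begin{Example}[The dependence on $g$ is needed]
Let $n=1$, $f(x)=x^2/2$, $\mu=1$ and $\ell=2$. Let $g$ be the piecewise linear interpolant of $x^2/2$ at the nodes $0,3^{-m},\ldots,3^{-1},1$, and let $g=+\infty$ outside $[0,1]$. For $\tau=3^{-j}$ with $1\le j\le m$, the number $\tau$ is interior to $\partial g(\tau)$. Hence $T(3\tau)=Z(3\tau)=\tau$, and the effective subspace is $\{0\}$. From $x_0=1$, both rules give $x_k=9^{-k}$ for $2k\le m$. So there are at least $\lfloor m/2\rfloor$ exceptional steps, while Proposition~\ref{prop:sep} gives $K=O(m)$.
\end{Example}

\section{Conclusion}

After a safeguard, the Newton method with effective subspaces satisfies a quadratic error estimate at all but an explicitly bounded number of iterations. Near-degeneracy determines when the slow iterations occur, but the bound on their number depends only on the condition number and on the geometry of $g$ relative to $V$. With face reduction, quadratic growth takes the place of tilt stability.

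The results have some limits. They assume exact arithmetic, and we report no numerical tests. The growth modulus $\mu$ may itself be small when $f$ is not strongly convex. Nonunique solutions are covered only under the invariance condition in (A1). Sharpness in $\kappa$ is proved only for rule (P) with $u_k=x_k$, and we do not know whether rule (F) admits a better dependence. Extending the count to nonpolyhedral regularizers, such as the nuclear norm, is also left open.

\small
\begin{thebibliography}{99}
\bibitem{BIM} G. Bareilles, F. Iutzeler, and J. Malick. Newton acceleration on manifolds identified by proximal gradient methods. {\em Math. Program.}, 200:37--70, 2023.
\bibitem{BT} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. {\em SIAM J. Imaging Sci.}, 2:183--202, 2009.
\bibitem{DDSSS} N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma, and M. Singh. On the approximation of submodular functions. arXiv:1304.4948, 2013.
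\bibitem{DILY} M. D\'iaz, P. Izquierdo Lehmann, H. Lu, and J. Yang. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436, 2026.
\bibitem{DL13} D. Drusvyatskiy and A. S. Lewis. Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential. {\em SIAM J. Optim.}, 23:256--267, 2013.
\bibitem{DL18} D. Drusvyatskiy and A. S. Lewis. Error bounds, quadratic growth, and linear convergence of proximal methods. {\em Math. Oper. Res.}, 43:919--948, 2018.
\bibitem{FHIS} A. Fischer, M. Herrich, A. F. Izmailov, and M. V. Solodov. Convergence conditions for Newton-type methods applied to complementarity systems with nonisolated solutions. {\em Comput. Optim. Appl.}, 63:425--459, 2016.
\bibitem{FKV} S. Fujishige, T. Kitahara, and L. A. V\'egh. An update-and-stabilize framework for the minimum-norm-point problem. In {\em IPCO}, 2023. arXiv:2211.02560.
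\bibitem{GO} H. Gfrerer and J. V. Outrata. On a semismooth$^*$ Newton method for solving generalized equations. {\em SIAM J. Optim.}, 31:489--517, 2021.
\bibitem{GGJ} M. X. Goemans, S. Gupta, and P. Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. In {\em IPCO}, 2017.
\bibitem{HTPW} J. Hu, T. Tian, S. Pan, and Z. Wen. On the local convergence of the semismooth Newton method for composite optimization. arXiv:2211.01127, 2022.
\bibitem{LH} C. L. Lawson and R. J. Hanson. {\em Solving Least Squares Problems}. Prentice-Hall, 1974.
\bibitem{LW} C.-p. Lee and S. J. Wright. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470, 2026.
\bibitem{MS} B. S. Mordukhovich and M. E. Sarabi. Generalized Newton algorithms for tilt-stable minimizers in nonsmooth optimization. {\em SIAM J. Optim.}, 31:1184--1214, 2021.
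\bibitem{NNG} I. Necoara, Y. Nesterov, and F. Glineur. Linear convergence of first order methods for non-strongly convex optimization. {\em Math. Program.}, 175:69--107, 2019.
\bibitem{Nes} Y. Nesterov. {\em Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{NVV} T. T. A. Nghia, N. V. Vo, and K. V. H. Vu. Nonsmooth Newton methods with effective subspaces for polyhedral regularization. arXiv:2511.16514, 2025.
\bibitem{NVV2} T. T. A. Nghia, N. V. Vo, and K. V. H. Vu. A globally convergent Newton method with effective sets for convex composite optimization. arXiv:2610.31992, 2026.
\bibitem{NSH} J. Nutini, M. Schmidt, and W. Hare. ``Active-set complexity'' of proximal gradient: How long does it take to find the sparsity pattern? {\em Optim. Lett.}, 13:645--655, 2019.
\bibitem{QS} L. Qi and J. Sun. A nonsmooth version of Newton's method. {\em Math. Program.}, 58:353--367, 1993.
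\bibitem{Radzik} T. Radzik. Fractional combinatorial optimization. In {\em Handbook of Combinatorial Optimization}. Kluwer, 1998.
\bibitem{Tardos} \'E. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. {\em Oper. Res.}, 34:250--256, 1986.
\bibitem{VY} S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. {\em Math. Program.}, 74:79--120, 1996.
\bibitem{Wolfe} P. Wolfe. Finding the nearest point in a polytope. {\em Math. Program.}, 11:128--149, 1976.
\bibitem{YZS} M.-C. Yue, Z. Zhou, and A. M.-C. So. A family of inexact SQA methods for non-smooth convex minimization with provable convergence guarantees based on the Luo--Tseng error bound property. {\em Math. Program.}, 174:327--358, 2019.
\end{thebibliography}
\end{document}
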